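\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}

\title[A short proof of the semicircle law]{A short proof of the semicircle law for dense multi-parameter random simplicial complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the multi-parameter random simplicial complex $Y_d(n,\bp)$ of fixed dimension $d\ge2$. Suppose that $p_1,\ldots,p_{d-1}$ stay away from zero, $np_d\to\infty$ and $p_d=o(1)$. Adhikari, Kumar and Saha proved by the moment method that the empirical spectral measures of the normalized signed and unsigned adjacency matrices then converge in probability to the semicircle law.

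We give a short proof of this theorem. We condition on the $(d-1)$-skeleton and integrate by parts once in the resolvent identity. No walks are counted, the matrix is neither extended nor centered, and no separate variance estimate is needed. Adding the Efron--Stein inequality shows that the convergence is almost sure under the same assumptions. It also recovers their semicircle law for the upper model when $np_d(1-p_d)\to\infty$.
\end{abstract}
\maketitle

\section{Introduction and Background}

Random simplicial complexes are higher-dimensional counterparts of the Erd\H{o}s--R\'enyi graph. In the model of Linial and Meshulam \cite{LM} and Meshulam and Wallach \cite{MW}, only the cells of top dimension are random. In the multi-parameter model of Costa and Farber \cite{CF}, every positive dimension has its own probability.

Let $n>d\ge2$ and $\bp=(p_1,\ldots,p_d)\in(0,1]^d$. To the sets $\tau\subseteq[n]=\{1,\ldots,n\}$ with $2\le|\tau|\le d+1$, attach independent variables $\chi_\tau\sim\Ber(p_{|\tau|-1})$. The \textit{lower model} $Y=Y_d(n,\bp)$ consists of the sets $\tau$ with at most $d+1$ elements such that $\chi_\omega=1$ whenever $\omega\subseteq\tau$ and $|\omega|\ge2$. The \textit{upper model} $Z=Z_d(n,\bp)$ consists of the vertices and of all subsets of the sets $\tau$ with $\chi_\tau=1$. For $\bp=(1,\ldots,1,p)$, both are the Linial--Meshulam complex.

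Much is known about the spectrum of the Linial--Meshulam complex. Gundert and Wagner \cite{GW} proved concentration results for its eigenvalues. Knowles and Rosenthal \cite{KR} obtained the semicircle law for its signed adjacency matrix when $np(1-p)\to\infty$, by counting closed walks. The regime in which $np$ is of constant order was studied in \cite{LP,AKS23}. For fixed $p$, Dong \cite{Dong} recently found the limiting spectral measure of the centered Laplacian, again through moments.

Adhikari, Kumar and Saha \cite{AKS} extended the semicircle law to the two multi-parameter models, under the assumptions recalled in Theorems \ref{thm:lower} and \ref{thm:upper} below. Their main theorem is the one for the lower model. Its proof, the only one known to us, builds on the enumerations in \cite{KR,AKS23}. In this paper, we derive both theorems from one elementary resolvent estimate, and we use no result of \cite{AKS,AKS23,KR}.

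\section{Main Results and Proof outlines}

We begin with the terminology. A \textit{$j$-cell} is a set of $j+1$ vertices. We write $K^j$ for the set of all $j$-cells on $[n]$, and $X^j$ for the set of those in a complex $X$. The boundary $\partial\tau$ of $\tau=\{x_0<\cdots<x_j\}$ is the set of the cells $\tau\setminus\{x_i\}$, and their incidence numbers are $[\tau:\tau\setminus\{x_i\}]=(-1)^i$.

\begin{definition}\label{def:adj}
The unsigned and signed adjacency matrices $A$ and $A^+$ of a complex $X$ are indexed by $X^{d-1}$. If $\tau=\sigma\cup\rho$ belongs to $X^d$, then
\[
A_{\sigma\rho}=1\qquad\text{and}\qquad A^+_{\sigma\rho}=-[\tau:\sigma][\tau:\rho].
\]
All other entries are zero.
\end{definition}

\subsection{Main Theorems}
A real symmetric matrix $M$ with eigenvalues $\lambda_1,\ldots,\lambda_N$ has empirical spectral measure $\mu_M=\frac1N\sum_i\delta_{\lambda_i}$. For the empty matrix we put $\mu_M=\delta_0$. The semicircle law $\mu_{sc}$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. The vector $\bp$ may depend on $n$, and we set
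\[
q=\prod_{r=1}^{d-1}p_r^{\binom dr},\qquad m_n(\bp)=ndq\,p_d(1-p_d).
\]
Our main purpose is to give a simpler proof of the following theorem.

\begin{theorem}[{\cite[Theorem 4]{AKS}}]\label{thm:lower}
Fix $d\ge2$. Assume that $\liminf p_i>0$ for $1\le i\le d-1$, that $np_d(1-p_d)\to\infty$ and that $p_d=o(1)$. Let $M_n$ be the unsigned or the signed adjacency matrix of $Y_d(n,\bp)$. Then
\[
\mu_{M_n/\sqrt{m_n(\bp)}}\longrightarrow\mu_{sc}\quad\text{weakly, in probability.}
\]
\end{theorem}

The same estimate also yields the companion result.

\begin{theorem}[{\cite[Theorem 5]{AKS}}]\label{thm:upper}
Fix $d\ge2$ and assume that $np_d(1-p_d)\to\infty$. Let $M_n$ be the unsigned or the signed adjacency matrix of $Z_d(n,\bp)$. Then
\[
\mu_{M_n/\sqrt{ndp_d(1-p_d)}}\longrightarrow\mu_{sc}\quad\text{weakly, almost surely.}
\]
\end{theorem}

Along the way, we strengthen Theorem \ref{thm:lower} in two separate directions.

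\begin{theorem}\label{thm:extra}
Fix $d\ge2$.
\begin{enumerate}[(i)]
\item The conclusion of Theorem \ref{thm:lower}, in probability, holds whenever
\begin{equation}\label{eq:weak}
p_d\to0,\qquad m_n(\bp)\to\infty,\qquad nq/\log n\to\infty.
\end{equation}
\item Under the assumptions of Theorem \ref{thm:lower}, the convergence is almost sure.
\end{enumerate}
\end{theorem}

\subsection{Technical difficulties and proof strategy}
The proof of Theorem \ref{thm:lower} in \cite{AKS} pads the matrix with zeros and centers one factor of a Hadamard product. It then computes the mean and bounds the variance of every moment, by classifying words and pairs of words. Finally it removes the centering and the padding. These steps respond to three difficulties, which we treat as follows.

\begin{enumerate}[(i)]
\item \textit{The dimension is random.} It becomes fixed once we condition on the $(d-1)$-skeleton. We only need the skeleton to be non-empty and nearly regular, and one binomial tail bound gives both.
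\item \textit{The entries are dependent.} Given the skeleton, two entries are dependent only if they come from the same $d$-cell. After an integration by parts, every term caused by this dependence contains an off-diagonal entry of the resolvent. Such entries are small on average, by the Cauchy--Schwarz inequality.
\item \textit{The moments of the uncentered matrix may diverge.} The resolvent is always bounded, so we work with the uncentered matrix. Its mean contributes one error term.
\end{enumerate}
In the main term the signs appear squared, so the signed and unsigned cases are treated together.

\smallskip
\noindent\textbf{Sources of the ideas.} Integration by parts in the resolvent identity, at a safe distance from the real axis, is the method of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Multiplying by the conjugate of the error before integrating by parts is the simplest case of the recursive moment estimates of He and Knowles \cite{HK}, Lee and Schnelli \cite{LS}, and He, Knowles and Rosenthal \cite{HKR}. The last of these also allows a non-zero mean. These papers concern matrices with independent entries. From \cite{AKS} we keep two observations: the conditional mean is small in Frobenius norm when $p_d=o(1)$, and the matrix of the upper model is a Linial--Meshulam matrix up to zero rows and columns. Our contribution is to show that this method, applied to a fixed skeleton, replaces all of the combinatorics.

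\smallskip
\noindent\textbf{Outline of the paper.} Section \ref{sec:prelim} contains two standard lemmas, and Section \ref{sec:key} the resolvent estimate. Section \ref{sec:lower} completes the proof of Theorems \ref{thm:lower} and \ref{thm:extra}(i). Section \ref{sec:upper} proves Theorems \ref{thm:extra}(ii) and \ref{thm:upper}.

\subsection{Notations and conventions}
\begin{enumerate}[(i)]
\item $s_\mu(z)=\int(x-z)^{-1}\mu(dx)$ is the Stieltjes transform, for $\im z>0$. We write $s_M$ for that of $\mu_M$ and $s$ for that of $\mu_{sc}$. Recall that $s(z)^2+zs(z)+1=0$.
\item $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.
\item For a real symmetric $N\times N$ matrix $S$, we let $\|S\|_*$ be the sum of the absolute values of its eigenvalues. For every complex $N\times N$ matrix $W$,
\begin{equation}\label{eq:norms}
|\Tr(SW)|\le\|S\|_*\|W\|,\qquad \|S\|_*\le\sqrt N\,\|S\|_F.
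\end{equation}
The first bound follows by taking the trace in an eigenbasis of $S$, and the second is the Cauchy--Schwarz inequality.
\item Almost sure statements hold for any coupling of the complexes with different $n$.
\end{enumerate}

\section{Preliminary lemmas}\label{sec:prelim}

The first lemma is integration by parts for a Bernoulli variable.

\begin{lemma}\label{lem:ibp}
If $\chi\sim\Ber(p)$ and $f:[0,1]\to\mathbb C$ is of class $C^2$, then
\[
\bigl|\E[\chi f(\chi)]-p\,\E f(\chi)-p(1-p)\,\E f'(\chi)\bigr|\le p(1-p)\sup|f''|.
\]
\end{lemma}
\begin{proof}
We have $\E[\chi f(\chi)]-p\,\E f(\chi)=p(1-p)(f(1)-f(0))$. By Taylor's formula, $f(1)-f(0)$ is within $\sup|f''|$ of both $f'(0)$ and $f'(1)$.
\end{proof}

The second lemma lets us stay far from the real axis.

\begin{lemma}\label{lem:stieltjes}
Let $\mu_n$ be random probability measures on $\mathbb R$. Suppose that $s_{\mu_n}(z)\to s(z)$ in probability for each $z$ with $\im z\ge2$. Then $\mu_n\to\mu_{sc}$ weakly in probability. The same implication holds for almost sure convergence.
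\end{lemma}
\begin{proof}
Let $z_j=(2+1/j)\mathrm i$ for $j\ge1$, and consider a realization with $s_{\mu_n}(z_j)\to s(z_j)$ for all $j$. Any vague subsequential limit $\nu$ of $(\mu_n)$ satisfies $s_\nu(z_j)=s(z_j)$ for all $j$. The identity theorem and Stieltjes inversion give $\nu=\mu_{sc}$. By Helly's selection theorem, $\mu_n\to\mu_{sc}$ vaguely, and hence weakly. This proves the almost sure statement. For convergence in probability, a diagonal argument shows that every subsequence has a further subsequence along which, almost surely, convergence holds at all $z_j$. Apply the above along that subsequence.
\end{proof}

\section{Resolvent estimate for a fixed skeleton}\label{sec:key}

Fix a non-empty set $V\subseteq K^{d-1}$. Put $N=|V|$ and $T=\{\tau\in K^d:\partial\tau\subseteq V\}$. We call $\sigma,\rho\in V$ \textit{neighbors}, and write $\sigma\sim\rho$, if $\sigma\cup\rho\in T$. Assume that, for some $k>0$ and $0\le\theta\le\frac12$,
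\begin{equation}\label{eq:regular}
\text{every $\sigma\in V$ has between $(1-\theta)k$ and $(1+\theta)k$ neighbors.}
\end{equation}
Sums over $\sigma\sim\rho$ run over ordered pairs, of which there are at most $2kN$.

Let $S$ be any symmetric $V\times V$ matrix with $S_{\sigma\rho}=\pm1$ for $\sigma\sim\rho$ and $S_{\sigma\rho}=0$ otherwise. For $\tau\in T$, let $S^\tau$ agree with $S$ on $\partial\tau\times\partial\tau$ and vanish elsewhere. Given $0<p<1$ and independent $\Ber(p)$ variables $(\chi_\tau)_{\tau\in T}$, define
\begin{equation}\label{eq:H}
H=\eps\sum_{\tau\in T}\chi_\tau S^\tau,\qquad \eps=\frac1{\sqrt{kp(1-p)}}.
\end{equation}
Thus $H_{\sigma\rho}=\eps\chi_{\sigma\cup\rho}S_{\sigma\rho}$ for $\sigma\sim\rho$, and the other entries vanish. In this section, the implied constants depend only on $d$.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:regular}. Let $\im z\ge2$ and $G=(H-z)^{-1}$. Then
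\[
\E|s_H(z)-s(z)|^2\le\frac1N\sum_{\sigma\in V}\E|G_{\sigma\sigma}-s(z)|^2
=O\Bigl(\theta+\eps+\frac{\eps p\,\|S\|_*}{N}\Bigr).
\]
\end{proposition}

\begin{proof}
The inequality holds by convexity, since $s_H(z)=\frac1N\Tr G$. Write $s=s(z)$, $u_\sigma=G_{\sigma\sigma}-s$ and $U=\sum_\sigma|u_\sigma|^2$. Because $\im z\ge2$,
\[
\|G\|\le\tfrac12,\qquad|s|\le\tfrac12,\qquad|u_\sigma|\le1.
\]
Subtracting $zs=-s^2-1$ from $zG_{\sigma\sigma}=(HG)_{\sigma\sigma}-1$ gives $zu_\sigma=s^2+(HG)_{\sigma\sigma}$. We multiply by $\bar u_\sigma$ and sum over $\sigma$ to get
\begin{equation}\label{eq:start}
zU=s^2\sum_\sigma\bar u_\sigma+\eps\sum_{\sigma\sim\rho}\chi_{\sigma\cup\rho}f_{\sigma\rho},
\qquad\text{where } f_{\sigma\rho}=S_{\sigma\rho}G_{\rho\sigma}\bar u_\sigma.
\end{equation}

\smallskip
\noindent\textbf{Integration by parts.} Fix $\sigma\sim\rho$ and let $\tau=\sigma\cup\rho$. Treat $\chi_\tau$ as a real variable in $[0,1]$, keep the other variables fixed, and denote derivatives by primes. The matrix $H$ stays real symmetric, so the three bounds above remain valid. We have $\|S^\tau\|\le d$ and
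\[
G'=-\eps\,GS^\tau G,\qquad G''=2\eps^2\,GS^\tau GS^\tau G.
\]
Hence $f_{\sigma\rho}''=O(\eps^2)$, and
\[
f_{\sigma\rho}'=-\eps S_{\sigma\rho}\,\bar u_\sigma\sum_{a,b\in\partial\tau}G_{\rho a}S_{ab}G_{b\sigma}
-\eps S_{\sigma\rho}\,G_{\rho\sigma}\,\overline{(GS^\tau G)_{\sigma\sigma}}.
\]
Apart from the summand with $(a,b)=(\rho,\sigma)$, each term on the right contains an off-diagonal entry of $G$ with both indices in $\partial\tau$. Since $S_{\sigma\rho}S_{\rho\sigma}=1$, it follows that
\[
f_{\sigma\rho}'=-\eps\,G_{\rho\rho}G_{\sigma\sigma}\bar u_\sigma+O(\eps g_\tau),
\qquad\text{where } g_\tau=\sum_{a,b\in\partial\tau,\ a\ne b}|G_{ab}|.
\]
Apply Lemma \ref{lem:ibp} to $\chi_\tau$, conditionally on the other variables. As $\eps^2p(1-p)=1/k$, we obtain
\begin{equation}\label{eq:onepair}
\eps\,\E[\chi_\tau f_{\sigma\rho}]
=\eps p\,\E f_{\sigma\rho}-\frac1k\E[G_{\rho\rho}G_{\sigma\sigma}\bar u_\sigma]
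+O\Bigl(\frac{\E g_\tau+\eps}{k}\Bigr).
\end{equation}

\smallskip
\noindent\textbf{Summation.} We use three deterministic bounds. By \eqref{eq:norms},
\[
\Bigl|\sum_{\sigma\sim\rho}f_{\sigma\rho}\Bigr|=\bigl|\Tr\bigl(SG\operatorname{diag}(\bar u)\bigr)\bigr|\le\|S\|_*.
\]
Each $\tau\in T$ is the union of $d(d+1)$ ordered pairs of neighbors. Also $\|G\|_F\le\sqrt N$ and $k^{-1/2}\le\eps$. So the Cauchy--Schwarz inequality gives
\[
\frac1k\sum_{\sigma\sim\rho}g_{\sigma\cup\rho}=\frac{d(d+1)}k\sum_{a\sim b}|G_{ab}|
\le\frac{d(d+1)}k\sqrt{2kN}\,\|G\|_F=O(\eps N).
\]
Finally, by \eqref{eq:regular},
\[
\sum_\sigma\bar u_\sigma=\frac1k\sum_{\sigma\sim\rho}\bar u_\sigma+O(\theta N).
\]
Now take expectations in \eqref{eq:start} and insert \eqref{eq:onepair}. With $R=\theta N+\eps N+\eps p\|S\|_*$, the three bounds yield
\begin{equation}\label{eq:closed}
z\,\E U=\frac1k\,\E\sum_{\sigma\sim\rho}\bigl(s^2-G_{\rho\rho}G_{\sigma\sigma}\bigr)\bar u_\sigma+O(R).
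\end{equation}

\smallskip
\noindent\textbf{Absorption.} Observe that
\[
|s^2-G_{\rho\rho}G_{\sigma\sigma}|=|su_\sigma+G_{\sigma\sigma}u_\rho|\le\tfrac12(|u_\sigma|+|u_\rho|).
\]
Using $2|u_\sigma||u_\rho|\le|u_\sigma|^2+|u_\rho|^2$ and the symmetry of $\sim$, we see that the sum in \eqref{eq:closed} has modulus at most $\sum_{\sigma\sim\rho}|u_\sigma|^2\le\frac32kU$. Since $|z|\ge2$, we get $2\,\E U\le\frac32\E U+O(R)$. Thus $\E U=O(R)$, as claimed.
\end{proof}

\section{Proof of semicircle law for $p_d=o(1)$}\label{sec:lower}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:extra}(i)]
Under the assumptions of Theorem \ref{thm:lower} we have $\liminf q>0$, so \eqref{eq:weak} holds. We therefore assume only \eqref{eq:weak}, and take $n$ large. Let $\FF_n$ be generated by the variables $\chi_\omega$ with $|\omega|\le d$. It determines $V=Y^{d-1}$.

\smallskip
\noindent\textbf{Step 1. The skeleton is nearly regular.} For $\sigma\in K^{d-1}$, let $D_\sigma$ count the vertices $x\notin\sigma$ such that $\chi_{\omega\cup\{x\}}=1$ for every non-empty proper subset $\omega$ of $\sigma$. Each $x$ is counted with probability $q$, and different $x$ involve disjoint sets of variables. So $D_\sigma$ is binomial with mean $\lambda=(n-d)q$. Chernoff's bound \cite[Corollary 2.3]{JLR} states that
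\[
\PP(|D_\sigma-\lambda|\ge\gamma\lambda)\le2e^{-\gamma^2\lambda/3}\qquad\text{for }0<\gamma\le1.
\]
Take $\gamma=(\lambda^{-1}\log n)^{1/3}$ and $\theta=\gamma+d/n$. Both tend to zero. By a union bound, the event
\[
\Omega_n=\bigl\{|D_\sigma-nq|\le\theta nq\text{ for all }\sigma\in K^{d-1}\bigr\}\in\FF_n
\]
satisfies $\PP(\Omega_n^c)\le2n^{d-1/(3\gamma)}=O(n^{-2})$.

If $\sigma\in V$, then $D_\sigma$ counts exactly those $x$ for which $\partial(\sigma\cup\{x\})\subseteq V$, so $\sigma$ has $dD_\sigma$ neighbors. Hence \eqref{eq:regular} holds on $\Omega_n$ with $k=ndq$.

To see that $V$ is non-empty, let $\omega\in Y$ have fewer than $d$ vertices, and choose any $\sigma\in K^{d-1}$ containing it. Then $\omega\cup\{x\}\in Y$ for each $x$ counted by $D_\sigma$. Starting from the empty set and adding $d$ vertices in turn, we find
\begin{equation}\label{eq:size}
N=|V|\ge(nq/2)^d/d!>0\qquad\text{on }\Omega_n.
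\end{equation}

\smallskip
\noindent\textbf{Step 2. Conditioning.} Condition on $\FF_n$, and suppose that $\Omega_n$ occurs. The variables $(\chi_\tau)_{\tau\in T}$ are still independent $\Ber(p_d)$, and $Y^d=\{\tau\in T:\chi_\tau=1\}$. So $M_n/\sqrt{m_n(\bp)}$ is exactly the matrix $H$ of \eqref{eq:H}, with $p=p_d$, $k=ndq$ and the signs from Definition \ref{def:adj}. By \eqref{eq:norms}, $\|S\|_*\le N\sqrt{2k}$. For $\im z\ge2$, Proposition \ref{prop:key} therefore gives
\begin{equation}\label{eq:final}
\E\bigl[\,|s_H(z)-s(z)|^2\bigm|\FF_n\bigr]
=O\Bigl(\theta+\frac1{\sqrt{m_n(\bp)}}+\sqrt{\frac{p_d}{1-p_d}}\,\Bigr)\qquad\text{on }\Omega_n.
\end{equation}
This bound is deterministic and tends to zero, and $\PP(\Omega_n)\to1$. Hence $s_H(z)\to s(z)$ in probability, and Lemma \ref{lem:stieltjes} finishes the proof.
\end{proof}

\section{Almost sure convergence and the Upper model}\label{sec:upper}

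The remaining statements need one more estimate.

\begin{lemma}\label{lem:var}
In the setting of Proposition \ref{prop:key}, we have $\E|s_H(z)-\E s_H(z)|^2=O(1/N)$, with a constant depending only on $d$.
\end{lemma}
\begin{proof}
For a function $\Phi$ of independent $\Ber(p)$ variables $(\chi_\tau)_{\tau\in T}$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied to the real and imaginary parts, reads
\[
\E|\Phi-\E\Phi|^2\le p(1-p)\sum_{\tau\in T}\E|\Delta_\tau\Phi|^2.
\]
Here $\Delta_\tau\Phi$ is the change in $\Phi$ when $\chi_\tau$ goes from $0$ to $1$. Take $\Phi=\frac1N\Tr G$. Its derivative in $\chi_\tau$ is $-\frac\eps N\Tr(S^\tau G^2)=O(\eps/N)$, because $S^\tau$ has only $d(d+1)$ non-zero entries. As $|T|\le2kN$, the right side is $O(p(1-p)k\eps^2/N)=O(1/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extra}(ii)]
We keep the notation of Section \ref{sec:lower}. Fix $t>0$ and $z$ with $\im z\ge2$. By \eqref{eq:final}, for large $n$ we have $|\E[s_H(z)\mid\FF_n]-s(z)|\le t$ on $\Omega_n$. Apply Lemma \ref{lem:var} and Chebyshev's inequality conditionally on $\FF_n$. Together with \eqref{eq:size}, they give
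\[
\PP\bigl(|s_H(z)-s(z)|>2t\bigr)\le\PP(\Omega_n^c)+O\bigl(t^{-2}(nq)^{-d}\bigr).
\]
This is summable in $n$, since $\liminf q>0$ and $d\ge2$. The result follows from the Borel--Cantelli lemma and Lemma \ref{lem:stieltjes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define $H$ by \eqref{eq:H}, with $V=K^{d-1}$, $p=p_d$, $k=nd$ and the signs from Definition \ref{def:adj}. Every cell has $d(n-d)$ neighbors, so \eqref{eq:regular} holds with $\theta=d/n$ for $n\ge2d$.

For the complete skeleton there is a better bound on $\|S\|_*$. Let $B$ be the $K^{d-2}\times K^{d-1}$ incidence matrix. That is, for $\omega\in\partial\sigma$ the entry $B_{\omega\sigma}$ is $1$ in the unsigned case and $[\sigma:\omega]$ in the signed case, and the other entries are zero. Then $S=B^tB-dI$. In the signed case this is the familiar boundary relation
\[
[\tau:\sigma][\sigma:\omega]+[\tau:\rho][\rho:\omega]=0
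\qquad(\sigma\sim\rho,\ \tau=\sigma\cup\rho,\ \omega=\sigma\cap\rho).
\]
The eigenvalues of $S$ are thus at least $-d$. They sum to zero, so $\|S\|_*\le2dN$.

Since $\eps\to0$, Proposition \ref{prop:key} shows that $\E s_H(z)\to s(z)$ for $\im z\ge2$. By Lemma \ref{lem:var}, the variance of $s_H(z)$ is $O(n^{-d})$, which is summable. So $\mu_H\to\mu_{sc}$ weakly almost surely, by the Borel--Cantelli lemma and Lemma \ref{lem:stieltjes}.

Finally, $Z^d=\{\tau\in K^d:\chi_\tau=1\}$. Hence $H$ is $\eps M_n$ with a zero row and column added for each cell of $K^{d-1}\setminus Z^{d-1}$. If $a_n$ is the proportion of these cells in $K^{d-1}$, then
\[
\mu_H=(1-a_n)\mu_{\eps M_n}+a_n\delta_0.
\]
By the portmanteau theorem, $\limsup a_n\le\limsup\mu_H(\{0\})\le\mu_{sc}(\{0\})=0$ almost surely. Therefore $\mu_{\eps M_n}\to\mu_{sc}$ weakly almost surely.
\end{proof}

\end{document}
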